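# One Peer or Two: How Closely Day-to-Day Imitation Can Approach the Most Likely User Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started from equal choice probabilities, the cumulative logit (CULO) model converges to the maximum-entropy user equilibrium (MEUE). Li et al. (2024) asked whether the discrete-time replicator dynamic, in which each traveler compares costs with one random peer, always approximates the same route flow. We answer this question for the same start and for smooth, separable, increasing link costs in normalized units. With step size $\eta\le1/10$ and at most $N$ routes per origin-destination pair, the worst-case distance from the replicator's limit to the MEUE is of order $\min\{1,\eta\log N\}$. We then construct a network with $10n+6$ links and nondecreasing costs that defeats other one-peer rules as well. Every cost-based pairwise imitation rule whose net switching probability favors the cheaper route and is at most $1/2$ stays a constant distance from the MEUE for $\Omega(n^2)$ days, even if the rule changes daily. A second peer removes this obstacle. We give a memoryless two-peer rule whose limit loses at most $3\eta^2$ of entropy, whatever the size of the network. On the constructed network, reaching a small fixed accuracy takes $\Theta(n^2)$ days with the best such one-peer rule and $\Theta(n)$ days with two peers.

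*Keywords:* maximum entropy; traffic assignment; day-to-day dynamics; imitation; replicator dynamic; lower bound

## 1 Introduction

A user equilibrium (UE) of a congested network typically fixes the flow on every link but leaves open which travelers make up that flow. Applications that need route flows therefore require a selection principle. The standard choice is the UE of maximum entropy, or MEUE (Rossi et al., 1989). Among other things, it makes travelers of different origin-destination (OD) pairs split in the same proportions between two alternative segments (Bar-Gera and Boyce, 1999).

Li et al. (2024) showed that this selection can arise from day-to-day learning. They proved that the cumulative logit (CULO) model of Li et al. (2023) converges to the Kullback–Leibler (KL) projection of its initial state onto the UE set. From equal choice probabilities, that projection is the MEUE. They also discretized four classical dynamics and found by experiment that only the replicator dynamic came consistently close to the MEUE. Their conclusion asks whether it always does, and under what conditions.

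The question matters because the replicator demands little of travelers. CULO keeps a running total of the cost of every route. Under the replicator, a traveler needs no memory and only compares costs with one random peer (Helbing, 1992; Schlag, 1998). If such imitation were enough, the behavioral case for the MEUE would be much broader.

Work on imitation in routing games has mostly concerned stability and the time needed to equalize costs (Ackermann et al., 2009; Mertikopoulos and Moustakas, 2009; Fischer et al., 2010). Falniowski and Mertikopoulos (2024) showed that pairwise imitation and exponential weights share a continuous-time limit but behave differently at large steps. Their games have two strategies and a unique symmetric equilibrium, so selection does not arise. Schlag (1999) and Hofbauer and Schlag (2000) studied imitation with several observations as a way to improve payoffs and damp cycles.

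Two ideas from other fields are closer to our analysis. In population genetics, multiplicative selection preserves independence between loci, while additive selection in discrete generations disturbs it (Felsenstein, 1965). This is the effect behind Theorem 3.2. In optimization, mirror descent selects a Bregman projection (Gunasekar et al., 2018). Even et al. (2023) treated the second-order terms of a multiplicative update as a change of initial point and estimated their size in regression. Lemma 2.5 and Theorem 3.1 adapt that idea to routing. To our knowledge, the lower bound for general pairwise rules and the size-independent guarantee for two peers have no counterpart in these works.

### 1.1 Our contributions

All results concern the equal-distribution start and separable costs satisfying Assumptions 2.1–2.2. The upper bounds take $\eta\le1/10$.

Our first result answers the question of Li et al. (2024). The worst-case error of the replicator's limit is $\Theta(\min\{1,\eta\log N\})$, where $N$ bounds the number of routes per OD pair. No fixed step size is safe. For each $\eta$, the error is close to its maximum value of one on a network with linear costs and $O(1/\eta)$ links.

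Our main result is a lower bound for all pairwise rules in the sense of Definition 2.4. These rules may be nonlinear, discontinuous and time-varying. On one explicit network with $O(n)$ links, none of them comes near the MEUE in fewer than order $n^2$ days. A time-invariant rule that responds to cost gaps never comes near it once $n$ is large. Any equilibrium that such a rule approaches is exponentially close to a *least* likely one. The network has constant-cost links; for continuous rules, the $n^2$ bound persists with strictly increasing costs.

Our third result shows that this barrier comes from consulting only one peer. If a second peer supplies a reference cost, an explicit rule converges to a UE within $3\eta^2$ of the maximum entropy, with no dependence on $N$.

### 1.2 Organization

Section 2 gives the model and a lemma on perturbations of CULO. Sections 3–5 present the three results, and Section 6 concludes. Proofs are in the appendices.

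### 1.3 Notation

Logarithms are natural, and $\operatorname{logit}\alpha=\log(\alpha/(1-\alpha))$. Functions act on vectors entrywise, and $[z]_+=\max\{z,0\}$. A *bundle of length $j$* is a series of $j$ pairs of parallel links. It has $2j$ links and $2^j$ paths.

## 2 Problem setting and preliminaries

Consider a directed network whose OD pairs $w$ have demands $d_w>0$ that sum to one. Let $K_w$ be the set of all simple paths of pair $w$, with $|K_w|\le N$. A strategy $p$ gives a probability distribution on each $K_w$. It induces link flows $x_a(p)$ and route costs $c_k(p)=\sum_{a\in k}u_a(x_a(p))$. It is a UE if it uses only cheapest routes.

**Assumption 2.1.** Each $u_a$ is nonnegative, nondecreasing and continuously differentiable on $[0,1]$. With $L_a=\max u_a'$, every route $k$ satisfies $\sum_{a\in k}u_a(1)\le1$ and $\sum_{a\in k}L_a\le1$.

**Assumption 2.2.** Every link with a nonconstant cost carries the same flow in all UEs.

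The two inequalities only fix the unit of cost. Assumption 2.2 holds whenever each $u_a$ is either strictly increasing or constant.

### 2.1 The MEUE problem

Write $\langle y,z\rangle=\sum_wd_w\sum_{k\in K_w}y_kz_k$. Entropy and KL divergence are
$$H(p)=-\langle p,\log p\rangle,\qquad D(q,p)=\langle q,\log q-\log p\rangle .$$
We measure distance by the share of travelers who would have to change route:
$$\operatorname{dist}(p,q)=\sum_wd_w\tau_w(p,q),\qquad \tau_w(p,q)=\frac12\sum_{k\in K_w}|p_k-q_k| .$$
Pinsker's inequality gives $D(q,p)\ge2\sum_wd_w\tau_w(p,q)^2$.

The UE set $P^*$ is the set of minimizers of the convex Beckmann potential $\Phi(p)=\sum_a\int_0^{x_a(p)}u_a$. We write $\Phi^*$ for its minimum, and note that $0\le\Phi\le1$. The MEUE $\bar p$ maximizes $H$ over $P^*$.

Every trajectory below starts from the equal distribution $p^0_k=1/|K_w|$. Thus $\bar p$ also minimizes $D(\cdot,p^0)$ over $P^*$, and $D(\bar p,p^0)\le\log N$. Let $K^*$ be the set of routes used by some UE. The following facts are standard (for part (b), see Csiszár, 1975).

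**Lemma 2.3.** Under Assumptions 2.1–2.2, the following hold for all strategies $p,p'$ and all $q,q'\in P^*$.

(a) $\langle c(p),q-q'\rangle=0$.

(b) $\bar p$ has support $K^*$, and $\langle q-\bar p,\log\bar p-\log p^0\rangle=0$. Hence $H(\bar p)-H(q)=D(q,\bar p)$.

(c) $\Phi(p')\le\Phi(p)+\langle c(p),p'-p\rangle+\frac12\langle|p'-p|,1\rangle^2$.

The proof is in Appendix A.1.

### 2.2 CULO and pairwise imitation

Write $c^t=c(p^t)$. With constant parameters, CULO is the update $p_k^{t+1}\propto p_k^t\exp(-\eta c_k^t)$.

In pairwise imitation, each traveler meets one random peer of the same OD pair and may copy that peer's route. Let $f_t(c,c')$ be the probability that a traveler paying $c'$ copies a peer paying $c$ on day $t$, minus the probability of the reverse.

**Definition 2.4.** A *pairwise rule* is a sequence of antisymmetric functions $f_t$ on $[0,1]^2$ with $0\le f_t(c,c')\le1/2$ whenever $c<c'$. It generates
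$$p_k^{t+1}=p_k^t\Big(1+\sum_{l\in K_w}p_l^t\,f_t(c_k^t,c_l^t)\Big),\qquad k\in K_w. \tag{1}$$

The choice $f_t(c,c')=\eta(c'-c)$ gives the discrete replicator of Li et al. (2024):
$$p_k^{t+1}=p_k^t\big(1-\eta(c_k^t-\bar c_w^t)\big),\qquad \bar c_w^t=\sum_{l\in K_w}p_l^tc_l^t. \tag{2}$$
Other examples are the Fermi rule $\tanh(\eta(c'-c)/2)$ and the imitate-if-better rule $\eta\operatorname{sign}(c'-c)$, both with $\eta\le1/2$.

### 2.3 Perturbations of CULO

Both upper bounds come from comparing a dynamic with CULO. Put $G_t=\langle c^t,p^t-\bar p\rangle$. By Lemma 2.3(a), $\bar p$ may be replaced here by any UE.

**Lemma 2.5.** Let Assumptions 2.1–2.2 hold, and let $p^t$ be positive strategies with $\Phi(p^t)$ nonincreasing. Suppose that $\gamma>0$ and a summable sequence $e_t\ge0$ satisfy
$$D(q,p^{t+1})\le D(q,p^t)-\gamma G_t+e_t\qquad\text{for all }q\in P^*. \tag{3}$$
Then $p^t$ converges to a UE $p^\infty$, and for every $t$,
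$$t\,(\Phi(p^t)-\Phi^*)\le\sum_{s\ge0}G_s\le\frac{\log N+\sum_se_s}{\gamma}.$$
Suppose also that, for every $w$ and every $k\in K^*\cap K_w$,
$$\log p_k^{t+1}=\log p_k^t-\eta c_k^t+\lambda_w^t+\epsilon_k^t,\qquad\sum_t|\epsilon_k^t|\le E_w, \tag{4}$$
where $\lambda_w^t$ does not depend on $k$. Then $H(\bar p)-H(p^\infty)\le2\sum_wd_wE_w$, and
$$\operatorname{dist}(p^\infty,\bar p)\le\min\Big\{\Big(\tfrac12\sum_wd_wE_w\Big)^{1/2},\ \tfrac12\Big(\sum_wd_wE_w^2\Big)^{1/2}\Big\}.$$

The proof is in Appendix A.2.

## 3 The replicator dynamic

We begin with a condition under which the replicator approximates the MEUE.

**Theorem 3.1.** Under Assumptions 2.1–2.2 and $0<\eta\le1/10$, the replicator (2) converges to a UE $p^\infty$. Moreover,
$$\Phi(p^t)-\Phi^*\le\frac{2\log N}{\eta t}\quad(t\ge1),\qquad\operatorname{dist}(p^\infty,\bar p)\le6\eta\log N .$$

The proof is in Appendix B.1. The factor $\log N$ can be proportional to the number of links, and the next result shows that it cannot be removed.

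**Theorem 3.2.** Let $0<\eta\le1/10$. There are single-OD networks with strictly increasing linear costs, satisfying Assumptions 2.1–2.2, on which the limit of (2) behaves as follows.

(i) For each integer $j\ge4$, a network with $4j+2$ links and $(2^j+1)^2$ routes has $\operatorname{dist}(p^\infty,\bar p)\ge\frac12\tanh(\eta j/480)$.

(ii) For each $\varepsilon\in(0,1)$, a network with at most $C_\varepsilon/\eta$ links has $\operatorname{dist}(p^\infty,\bar p)\ge1-\varepsilon$. Here $C_\varepsilon$ depends only on $\varepsilon$.

The proof is in Appendix B.2. Together, the two theorems show that the worst-case error is $\Theta(\min\{1,\eta\log N\})$ for $N\ge17^2$. The replicator therefore approximates the MEUE uniformly over networks exactly when $\eta\log N$ is small.

## 4 A lower bound for pairwise imitation

One might hope to repair the replicator with a nonlinear switching probability or a schedule of step sizes. This section shows that no such repair avoids the slowdown.

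### 4.1 The network

Define
$$u(x)=\int_0^x\min\Big\{\tfrac12,\ 5\big[\tfrac3{10}-z\big]_+\Big\}\,dz .$$
Thus $u(x)\le x/2$, with equality for $x\le1/5$, and $u(x)=1/8$ for $x\ge3/10$. The network $\mathcal N_n$ has the following $10n+6$ links. The cost of a bundle is constant and is divided equally among its pairs of links.

| From | To | Connection | Cost |
|---|---|---|---|
| $o_1$ | $s$ | link $X$ | $1/10$ |
| $o_1$ | $v$ | link $Y_1$ | $u(x)$ |
| $v$ | $s$ | link $Y_2$ | $u(x)$ |
| $o_2$ | $o_1$ | link | $0$ |
| $o_2$ | $s$ | bundle of length $n$ (the *decoy*) | $1/4$ |
| $o_3$ | $o_1$ | bundle of length $2n$ | $1/8$ |
| $o_3$ | $v$ | direct link | $1/10$ |
| $o_4$ | $v$ | bundle of length $2n$ | $1/8$ |
| $o_4$ | $s$ | direct link | $1/10$ |

OD pairs 1 and 2 are $(o_1,s)$ and $(o_2,s)$, each with demand $1/10$. Pair 1 chooses between $X$ and $Y=Y_1Y_2$. Pair 2 chooses among $X$, $Y$ and the decoy.

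Pairs 3 and 4 are $(o_3,v)$ and $(o_4,s)$, each with demand $2/5$. Each chooses between its direct link and its bundle, which is followed by $Y_1$ or $Y_2$ respectively. There are no other routes.

Every route through a bundle costs more than $1/10$, so no UE uses a bundle. Without bundle traffic, the cost of $Y$ equals its flow, so this flow is $1/10$ at every UE. Assumptions 2.1–2.2 therefore hold.

Let $\alpha_i$ and $\beta_i$ be the shares of pair $i\in\{1,2\}$ on $X$ and $Y$. The UE set is the segment $\alpha_1+\alpha_2=1$, and the MEUE is its midpoint. The endpoint $p^\circ$ with $\alpha_1=1$ has zero entropy, so it is a least likely UE.

### 4.2 The bound

**Theorem 4.1.** Let $n\ge40$, and run any pairwise rule on $\mathcal N_n$.

(i) For $1\le t\le2^{n/2}$,
$$\operatorname{dist}(p^t,\bar p)\ge\min\Big\{\frac1{40},\ \frac{n^2}{2100\,t}\Big\}.$$
In particular, the distance is at least $1/40$ on every day $t\le n^2/53$.

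(ii) Suppose that $f_t=f$ for all $t$, that $\rho=\inf\{f(c,c'):c'-c\ge1/50\}$ is positive, and that $n\ge50/\rho$. Then $\operatorname{dist}(p^t,\bar p)\ge1/40$ for all $t$. Every accumulation point of $p^t$ that is a UE lies within distance $e^{-\rho n/24}$ of $p^\circ$.

The proof is in Appendix C.1. The network does not depend on the rule. Part (i) therefore applies even if a planner picks each $f_t$ after seeing the network and the whole history.

The mechanism is as follows. Pairs 3 and 4 initially congest $Y$, so that it costs exactly as much as the decoy. The cheap route $X$ is then common in pair 1 and rare in pair 2. A net switching probability $f$ multiplies the odds of $X$ by about $1/(1-f)$ where it is common, but only by about $1+f$ where it is rare. The log-odds of the two pairs thus separate by order $f^2$ each day.

To leave the decoy, pair 2 needs these probabilities to sum to order $n$. Doing so in $T$ days creates a separation of order at least $n^2/T$. Pairs 3 and 4 withdraw only after the decoy is almost empty. From then on, pairwise imitation between $X$ and $Y$ can only widen the separation, whichever route is cheaper.

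For continuous rules, the flat costs are not essential.

**Proposition 4.2.** Fix $n\ge40$ and a pairwise rule in which every $f_t$ is continuous. The graph of $\mathcal N_n$ admits strictly increasing costs satisfying Assumptions 2.1–2.2 for which the bound in Theorem 4.1(i) holds with its right side halved. If the hypotheses of part (ii) hold and $f(c,c')$ depends only on $c'-c$, the costs can be chosen so that the distance to the MEUE is at least $1/80$ on every day.

The proof is in Appendix C.2.

## 5 Imitation with two peers

Now let a traveler on route $k$ meet two independent random peers of the same OD pair. The first, on route $l$, offers a candidate. The second, on route $r$, supplies only a reference cost. The traveler switches to $l$ with probability
$$\big[e^{\eta(c_r-c_l)}-e^{\eta(c_r-c_k)}\big]_+\le e^\eta-1 .$$
This rule uses no memory and never moves a traveler to a costlier route.

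Write $z_k=e^{-\eta c_k}$ and $\bar z_w=\sum_{l\in K_w}p_lz_l$. Summing inflows and outflows gives
$$p_k^{t+1}=p_k^t\big(1+\mu_w(y_k-1)\big),\qquad y_k=\frac{z_k}{\bar z_w},\qquad\mu_w=\bar z_w\sum_{r\in K_w}\frac{p_r}{z_r}, \tag{5}$$
with all quantities evaluated on day $t$. Replacing $\mu_w$ by one would give CULO.

**Theorem 5.1.** Under Assumptions 2.1–2.2 and $0<\eta\le1/10$, the rule (5) converges to a UE $p^\infty$, and $\Phi(p^t)-\Phi^*\le(1+\log N)/(\eta t)$ for $t\ge1$. Moreover,
$$H(\bar p)-H(p^\infty)\le3\eta^2,\qquad\operatorname{dist}(p^\infty,\bar p)\le\min\Big\{\eta,\ \frac{\eta^2}{\sqrt{\min_wd_w}}\Big\}.$$

The proof is in Appendix D.1. The daily deviation from CULO is proportional to the variance of the costs that travelers currently pay. The potential falls in proportion to the same variance, and it can fall by at most one in total. The long periods during which a rare route grows unnoticed, which defeat pairwise rules, therefore add almost no error.

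On $\mathcal N_n$, the upper and lower bounds match.

**Corollary 5.2.** Fix $\varepsilon\in(0,1/40)$, and consider the number of days after which the trajectory on $\mathcal N_n$ stays within $\varepsilon$ of the MEUE. As $n\to\infty$, the minimum over pairwise rules is $\Theta(n^2)$. The minimum over rules in which each traveler keeps the current route or copies one of two random peers is $\Theta(n)$. The first order is attained by (2) with $\eta=\Theta(1/n)$, and the second by (5) with $\eta$ independent of $n$.

The proof is in Appendix D.2.

**Remark 5.3.** Without a cap on the number of peers, ordinary rejection sampling reproduces CULO exactly. A traveler keeps route $k$ with probability $z_k$. Otherwise the traveler consults peers in turn, accepting a peer's route $l$ with probability $z_l$. The resulting share of route $k$ is $\sum_{i\ge0}(1-\bar z_w)^ip_kz_k=p_kz_k/\bar z_w$. Theorem 5.1 shows that two peers suffice if an error independent of $N$ is acceptable.

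## 6 Conclusions

Under Assumptions 2.1–2.2, the selection result of Li et al. (2024) extends to memoryless imitation only in part. The replicator needs a step size of order $1/\log N$ or smaller in the worst case. No pairwise rule in the sense of Definition 2.4 avoids the resulting quadratic delay on $\mathcal N_n$. With two peers, a fixed step size gives an accuracy guarantee that does not depend on the size of the network.

We have not determined the best dependence on $\eta$ that two peers can achieve. Theorem 5.1 also bounds only the demand-weighted error, so a very small OD pair may fare worse. Finally, both upper bounds use separable costs. Whether a bounded number of peers suffices for asymmetric monotone costs remains open.

## Appendix A: Proofs in Section 2

### A.1 Proof of Lemma 2.3

By Assumption 2.2, all UEs have the same link costs $u_a^*$ and route costs $c^*$. Let $\pi_w=\min_{k\in K_w}c_k^*$. A strategy is a UE exactly when it has the equilibrium flow on every link of nonconstant cost and vanishes wherever $c_k^*>\pi_w$. Thus $P^*$ is the intersection of the nonnegative orthant with an affine space.

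(a) We have $\langle c^*,q-q'\rangle=0$. Also,
$$\langle c(p)-c^*,q-q'\rangle=\sum_a\big(u_a(x_a(p))-u_a^*\big)\big(x_a(q)-x_a(q')\big),$$
and one factor vanishes in each term.

(b) If $q$ used a route that $\bar p$ does not, the derivative of $D(\cdot,p^0)$ at $\bar p$ toward $q$ would be $-\infty$. Hence $\bar p$ has support $K^*$. It follows that $\bar p+h(q-\bar p)\in P^*$ for small $h$ of either sign. The derivative of $D(\cdot,p^0)$ along this line is therefore zero at $h=0$, which is the stated identity. Since $p^0$ is constant on each $K_w$, we get $\langle q,\log\bar p\rangle=-H(\bar p)$. Hence $D(q,\bar p)=H(\bar p)-H(q)$.

(c) Let $S=\langle|p'-p|,1\rangle$, and let $S_a\le S$ be the part of this sum over routes through $a$. The Taylor remainder is at most
$$\tfrac12\sum_aL_aS_a^2\le\tfrac12S\sum_aL_aS_a\le\tfrac12S^2 .$$
The last step uses $\sum_{a\in k}L_a\le1$. ∎

### A.2 Proof of Lemma 2.5

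Convexity gives $G_t\ge\Phi(p^t)-\Phi^*\ge0$. Summing (3) with $q=\bar p$ bounds $\sum_sG_s$, and monotonicity of $\Phi(p^t)$ gives the rate.

Every accumulation point $q$ is therefore a UE, and $D(q,p^t)\to0$ along a subsequence. By (3), $D(q,p^t)\le D(q,p^s)+\sum_{i\ge s}e_i$ for $t\ge s$. Thus $D(q,p^t)\to0$ along the whole sequence, and $p^t\to q=p^\infty$.

By (4) and Lemma 2.3(a), all $q,q'\in P^*$ satisfy
$$\langle q-q',\log p^t-\log p^0\rangle=\sum_{s<t}\langle q-q',\epsilon^s\rangle. \tag{6}$$
Take $q=p^\infty$ and $q'=\bar p$, and write $\tau_w=\tau_w(p^\infty,\bar p)$. By Lemma 2.3(b), we may replace $p^0$ by $\bar p$ on the left. This gives
$$D(p^\infty,\bar p)+D(\bar p,p^t)-D(p^\infty,p^t)\le2\sum_wd_w\tau_wE_w .$$
Apply Pinsker's inequality to the second term and let $t\to\infty$:
$$D(p^\infty,\bar p)+2\sum_wd_w\tau_w^2\le2\sum_wd_w\tau_wE_w .$$
The entropy bound follows from $\tau_w\le1$ and Lemma 2.3(b).

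A second use of Pinsker's inequality gives $\sum_wd_w\tau_w^2\le\frac12\sum_wd_w\tau_wE_w$. Bound the right side by $\tau_w\le1$ or by Cauchy–Schwarz. Both distance bounds then follow from $\operatorname{dist}(p^\infty,\bar p)^2\le\sum_wd_w\tau_w^2$. ∎

## Appendix B: Proofs in Section 3

### B.1 Proof of Theorem 3.1

We suppress the day index, and write $p'$ for the next day's strategy. Put $g_k=c_k-\bar c_w\in[-1,1]$ and $V=\langle p,g^2\rangle$. Then $\langle c,p'-p\rangle=-\eta V$ and $\langle|p'-p|,1\rangle\le\eta\sqrt V$. By Lemma 2.3(c), $\Phi$ does not increase.

Split $G=A+B$, where
$$A=\langle c-c^*,p-\bar p\rangle,\qquad B=\sum_wd_wB_w,\qquad B_w=\sum_{k\in K_w}p_k(c_k^*-\pi_w)\in[0,1].$$
Since $u_a$ is nondecreasing and $L_a$-Lipschitz,
$$A=\sum_a(u_a(x_a)-u_a^*)(x_a-x_a(\bar p))\ge\sum_{a:L_a>0}\frac{(u_a(x_a)-u_a^*)^2}{L_a}.$$
By Cauchy–Schwarz and Assumption 2.1, $|c_k-c_k^*|\le\sqrt A$ for every route. For $k\in K^*\cap K_w$ we have $c_k^*=\pi_w$, and so
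$$|g_k+B_w|\le2\sqrt A. \tag{7}$$
Hence $g_k^2\le5(A+B_w^2)$, and $\langle q,g^2\rangle\le5G$ for every $q\in P^*$.

We also have $\langle q,g\rangle=-G$. The inequality $-\log(1-z)\le z+z^2$ for $|z|\le1/2$ now gives
$$D(q,p')-D(q,p)\le-\eta G+5\eta^2G\le-\eta G/2 .$$
Lemma 2.5, with $\gamma=\eta/2$ and $e_t=0$, yields convergence, the rate, and $\sum_tG_t\le2\log N/\eta$.

Next let $R(z)=-\log(1-z)-z$, so that $|R'(z)|\le\frac{10}9|z|$ for $|z|\le1/10$. Equation (4) holds with
$$\lambda_w=\eta\bar c_w-R(-\eta B_w),\qquad\epsilon_k=R(-\eta B_w)-R(\eta g_k).$$
By (7) and the mean value theorem,
$$|\epsilon_k|\le\tfrac{20}9\eta^2\big(B_w\sqrt A+2A\big).$$
Let $E_w$ be the sum of the right side over all days. Minkowski's inequality and $\sum_wd_wB_w^2\le B$ give
$$\Big(\sum_wd_wE_w^2\Big)^{1/2}\le\tfrac{20}9\eta^2\sum_t\big(\sqrt{AB}+2A\big)\le\tfrac{50}9\eta^2\sum_tG_t\le12\eta\log N. \tag{8}$$
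Lemma 2.5 completes the proof. ∎

### B.2 Proof of Theorem 3.2

*Network.* Join $m\ge2$ stages in series. Each stage has a single link of cost $x/(2m)$, in parallel with a bundle of length $j\ge4$ whose links each cost $x/(mj)$. Assumptions 2.1–2.2 hold.

At equilibrium, each single link carries $1/2$ and each bundle link carries $1/4$. Given these flows, entropy is maximized by making all choices independently. Under $\bar p$, the number $i$ of single links on a route therefore has law $Q(i)=\binom mi2^{-m}$.

*Dynamics.* The update is invariant under permuting stages and exchanging the links of a parallel pair. So the probability of a route depends only on $i$. Let $P_t$ be the law of $i$ on day $t$, and let $s_t$ be the flow on each single link. The mean of $P_t$ is $ms_t$.

A route with $i$ single links costs $[is_t+(m-i)(1-s_t)]/(2m)$. Hence $P_{t+1}(i)=P_t(i)F_i$, where
$$F_i=1+\theta_t(i-ms_t),\qquad\theta_t=\frac{\eta(1-2s_t)}{2m},\qquad|F_i-1|\le\frac\eta2 .$$
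Since $P_0$ is binomial, $\log(P_0/Q)$ is affine in $i$. On day $t$, each second difference of $\log(P_t/Q)$ changes by
$$\log\frac{F_{i-1}F_{i+1}}{F_i^2}=\log\Big(1-\frac{\theta_t^2}{F_i^2}\Big)\le-\frac{\theta_t^2}{1.05^2}.$$

Now $s_0\le2^{-j}$ and $s_{t+1}\le(1+\eta/2)s_t$. Thus $s_t\le1/4$ on at least $2(j-2)\log2/\eta\ge j\log2/\eta$ days. On each such day, $\theta_t^2\ge\eta^2/(16m^2)$. For all large $t$, every second difference of $\log(P_t/Q)$ is therefore at most $-\kappa$, where
$$\kappa=\frac{\eta j}{30m^2}.$$

(i) Take $m=2$. The limit is a UE by Theorem 3.1, so $P_\infty=(\frac14-z,\frac12+2z,\frac14-z)$ for some $z$. The bound on the second difference gives $(1-4z)^2\le e^{-\kappa}(1+4z)^2$. Hence $4z\ge\tanh(\kappa/4)$, and
$$\operatorname{dist}(p^\infty,\bar p)\ge2z\ge\tfrac12\tanh(\eta j/480).$$

(ii) Since $\log Q$ is concave, the second differences of $\log P_t$ are also at most $-\kappa$ for large $t$. If $i_0$ is a mode of $P_t$, then $P_t(i)\le e^{-\kappa}$ whenever $|i-i_0|\ge2$. So $P_t$ puts mass at least $1-me^{-\kappa}$ on at most three values. These values have $Q$-mass at most $3/\sqrt m$. Therefore
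$$\operatorname{dist}(p^\infty,\bar p)\ge1-me^{-\kappa}-3/\sqrt m .$$
Choose $m=\lceil36/\varepsilon^2\rceil$ and $j=\lceil30m^2\log(2m/\varepsilon)/\eta\rceil$. The network has $m(2j+1)$ links. ∎

## Appendix C: Proofs in Section 4

### C.1 Proof of Theorem 4.1

Routes through the same bundle always have equal cost and equal probability. Pairs 3 and 4 evolve identically. Let $\xi$ be their share on the direct link, and let $\delta=1-\alpha_2-\beta_2$ be the share of pair 2 on the decoy. Define
$$\Delta_t=\log\frac{\alpha_1}{\beta_1}-\log\frac{\alpha_2}{\beta_2}\quad\text{on day }t,\qquad\text{so that }\Delta_0=0 .$$

*Step 1: $\Delta_t$ bounds the distance.* Suppose that $\operatorname{dist}(p^t,\bar p)<1/40$. Then $\tau_i=\tau_i(p^t,\bar p)<1/4$ for $i=1,2$. Both $\alpha_i$ and $\beta_i$ lie within $\tau_i$ of $1/2$. By convexity on $[0,1/4]$,
$$\Big|\log\frac{\alpha_i}{\beta_i}\Big|\le\log\frac{1+2\tau_i}{1-2\tau_i}\le4.4\,\tau_i .$$
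Since $\tau_1+\tau_2\le10\operatorname{dist}(p^t,\bar p)$, in all cases
$$\operatorname{dist}(p^t,\bar p)\ge\min\{1/40,\ \Delta_t/44\}. \tag{9}$$

*Step 2: two cost levels.* Suppose that the routes of an OD pair form two groups, with equal costs within each group. Let the first group have share $\alpha$, and let $f\in[-\frac12,\frac12]$ be the net switching probability toward it. By (1), $\operatorname{logit}\alpha$ increases by
$$I(\alpha,f)=\log\frac{1+(1-\alpha)f}{1-\alpha f},\qquad\frac{\partial I}{\partial\alpha}=\frac{f^2}{(1+(1-\alpha)f)(1-\alpha f)} .$$
Thus $I$ is nondecreasing in $\alpha$ for either sign of $f$. For $f\ge0$, we also have
$$\frac{\partial I}{\partial\alpha}\ge\frac23f^2,\qquad I(\alpha,f)\ge\log(1+f),\qquad I(\alpha,f)\le\frac87f\quad\text{if }\alpha\le\frac14. \tag{10}$$

*Step 3: the separation builds up.* Let $T_1$ be the first day on which $\xi>1/4$, with $T_1=\infty$ if there is none. For $t<T_1$, links $Y_1$ and $Y_2$ carry at least $\frac25\cdot\frac34=\frac3{10}$. Then $X$ and the direct links cost $1/10$, and every other route costs $1/4$.

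Consequently $\alpha_1$, $\alpha_2$ and $\xi$ all follow Step 2 with the same value $r_t=f_t(1/10,1/4)\ge0$. Their initial logits are
$$0,\qquad-\log(2^n+1),\qquad-2n\log2 .$$
By monotonicity of $I$, the gaps between these logits do not shrink through day $T_1$. The ratio $\beta_2/\delta$ stays constant, so
$$\Delta_{t+1}-\Delta_t=I(\alpha_1,r_t)-I(\alpha_2,r_t)\ge0\qquad(t<T_1).$$

Let $T_0$ be the first day on which $\alpha_2>1/4$. Then $T_0\le T_1$, because $\alpha_2\ge\xi$ through day $T_1$. For $t<T_0$ we have $\alpha_2\le1/4$, so $\operatorname{dist}(p^t,\bar p)\ge1/40$. We also have $\alpha_1\ge1/2$, so (10) gives $\Delta_{t+1}-\Delta_t\ge r_t^2/6$.

If $T_0$ is finite, $\operatorname{logit}\alpha_2$ has risen by at least $n\log2-\log3$ by that day. By (10),
$$\sum_{t<T_0}r_t\ge\tfrac78(n\log2-\log3)\ge\frac n2,\qquad\Delta_{T_0}\ge\frac16\sum_{t<T_0}r_t^2\ge\frac{n^2}{24T_0}. \tag{11}$$
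The last inequality is Cauchy–Schwarz.

If $T_1$ is finite, then on that day
$$\operatorname{logit}\alpha_2\ge-\log3+2n\log2-\log(2^n+1)\ge(n-3)\log2 .$$
Hence $\delta\le2^{3-n}$ on day $T_1$. No route ever costs more than the decoy, so $\delta$ never increases. Thus $\delta_t\le2^{3-n}$ for all $t\ge T_1$.

*Step 4: the separation persists.* We claim that on any day,
$$\Delta_t\ge0\quad\Longrightarrow\quad\Delta_{t+1}\ge\Delta_t-4\delta_t. \tag{12}$$
Let $f=f_t(c_X,c_Y)$ and $\tilde\alpha=\alpha_2/(\alpha_2+\beta_2)$. In pair 2, the share of $X$ is multiplied by
$$1+\beta_2f+\delta f_t(c_X,\tfrac14)=1+(1-\tilde\alpha)f+\delta\big[f_t(c_X,\tfrac14)-(1-\tilde\alpha)f\big].$$
This differs from $1+(1-\tilde\alpha)f$ by at most $\delta$. Likewise, the multiplier of $Y$ differs from $1-\tilde\alpha f$ by at most $\delta$. All four numbers are at least $1/2$, so $\log(\alpha_2/\beta_2)$ increases by at most $I(\tilde\alpha,f)+4\delta$.

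In pair 1, the log-odds increase by exactly $I(\alpha_1,f)$. Since $\Delta_t\ge0$ means $\alpha_1\ge\tilde\alpha$, monotonicity of $I$ proves (12).

*Step 5: proof of (i).* Days before $T_0$ were handled in Step 3. Let $T_0\le t\le2^{n/2}$. By (11), $\Delta_{T_0}\ge n^2/(24t)$, and $\Delta$ does not decrease until day $T_1$. The losses allowed by (12) between days $T_1$ and $t$ total at most
$$2^{5-n}t\le\frac{32}t\le\frac{n^2}{50t}.$$
By induction, $\Delta$ stays positive, so (12) applies on each of these days. Therefore $\Delta_t\ge n^2/(47t)$, and (9) proves (i).

*Step 6: proof of (ii).* Since $\rho\le1/2$, we have $n\ge100$. The direct links are always cheaper than their alternatives by at least $1/40$. By (10), $\operatorname{logit}\xi$ rises by at least $\log(1+\rho)\ge0.8\rho$ each day.

From day $T_2=\lceil3n/\rho\rceil$ onward, $\operatorname{logit}\xi\ge n$, and in particular $1-\xi<1/20$. Hence $T_1\le T_2$. From day $T_2$ onward, links $Y_1$ and $Y_2$ carry at most $0.22$, so $c_Y\le0.22$. Both $X$ and $Y$ then undercut the decoy by more than $1/50$, and
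$$\delta_{t+1}\le\delta_t\big(1-\rho(1-\delta_t)\big)\le\delta_t(1-\rho/2).$$
It follows that
$$\sum_{t\ge T_1}\delta_t\le2^{3-n}(T_2+2/\rho)\le n^22^{-n}\le1/8 .$$

Since $r_t\ge\rho$, (11) gives $\Delta_{T_0}\ge\rho n/12>4$. By (12) and induction,
$$\Delta_t\ge\rho n/12-1/2>3\qquad\text{for all }t\ge T_0 .$$
Together with (9) and Step 3, this proves the distance bound.

Every accumulation point satisfies $\alpha_1\beta_2\ge e^{\rho n/12-1/2}\alpha_2\beta_1$. At a UE, $\beta_1=\alpha_2$, so $\alpha_2\le e^{1/4-\rho n/24}$. The distance from this UE to $p^\circ$ is $\alpha_2/5\le e^{-\rho n/24}$. ∎

### C.2 Proof of Proposition 4.2

Replace each $u_a(x)$ by $(1-\sigma)u_a(x)+\sigma x/(10n+6)$, where $0<\sigma<1$. These costs are strictly increasing and satisfy both assumptions.

For small $\sigma$, no UE uses a bundle, and the equilibrium flow on $Y$ tends to $1/10$ as $\sigma\to0$. The new MEUE gives pairs 1 and 2 the same split, so it tends to $\bar p$. Any finite part of the trajectory depends continuously on $\sigma$. This proves the first claim, and it proves the second for $t\le T_2$.

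For small $\sigma$, continuity also gives, on day $T_2$,
$$\Delta\ge\rho n/12-3/4,\qquad\delta\le2^{4-n},\qquad1-\xi<1/20 .$$
Thereafter $\xi$ keeps increasing, and both $X$ and $Y$ undercut the decoy by at least $1/50$. Routes through the same bundle still have equal costs, by symmetry. So $\delta$ still shrinks by a factor of at most $1-\rho/2$ each day.

Pairs 1 and 2 see the same difference between the costs of $X$ and $Y$, and hence the same value of $f$. Step 4 therefore still applies. The remaining loss in $\Delta$ is at most $2^{7-n}/\rho\le1/4$, so $\Delta_t\ge3$ for all $t\ge T_2$.

By (9), the distance to $\bar p$ is at least $1/40$. For small $\sigma$, the distance to the new MEUE is at least $1/80$. ∎

## Appendix D: Proofs in Section 5

### D.1 Proof of Theorem 5.1

Suppress the day index. Let $V_w\le1/4$ be the variance of route cost in pair $w$ under $p$, and let $V=\sum_wd_wV_w$. All sums over routes below run over $K_w$. Recall that $\sum_{k,l}p_kp_l(c_k-c_l)^2=2V_w$.

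*Deviation from CULO.* By symmetrization, $\mu_w=\sum_{k,l}p_kp_l\cosh(\eta(c_k-c_l))$. For $|z|\le1$ we have $\cosh(\eta z)-1\le z^2(\cosh\eta-1)$. Hence
$$0\le\mu_w-1\le1.01\,\eta^2V_w .$$
Now write
$$1+\mu_w(y_k-1)=y_k\big[1+(\mu_w-1)(1-1/y_k)\big].$$
Since $y_k\in[e^{-\eta},e^\eta]$, we have $|1-1/y_k|\le1.06\eta$. So the iterates stay positive, and the recursion in (4) holds for every route with
$$\lambda_w=-\log\bar z_w,\qquad|\epsilon_k|\le1.1\,\eta^3V_w. \tag{13}$$

*Decrease of the potential.* On $[0,1]$, the function $c\mapsto e^{-\eta c}/\bar z_w$ has slope between $-\eta e^\eta$ and $-\eta e^{-\eta}$. Since $\sum_kp_ky_k=1$,
$$\sum_kc_k(p_k'-p_k)=\frac{\mu_w}2\sum_{k,l}p_kp_l(c_k-c_l)(y_k-y_l)\le-0.9\,\eta V_w,$$
$$\sum_k|p_k'-p_k|=\mu_w\sum_kp_k|y_k-1|\le\mu_w\eta e^\eta\sqrt{V_w}\le1.2\,\eta\sqrt{V_w}.$$
Lemma 2.3(c) gives
$$\Phi(p')\le\Phi(p)-0.9\eta V+0.72\eta^2V\le\Phi(p)-0.8\eta V .$$
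Since $0\le\Phi\le1$, we obtain $\sum_t\eta V^t\le1.25$. With $E_w=1.1\eta^3\sum_tV_w^t$, this yields
$$\sum_wd_wE_w\le1.4\,\eta^2. \tag{14}$$

*Convergence.* The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\log\bar z_w\le-\eta\bar c_w+\eta^2V_w$. By (13), every $q\in P^*$ satisfies
$$D(q,p')-D(q,p)=\eta\langle q,c\rangle+\sum_wd_w\log\bar z_w-\langle q,\epsilon\rangle\le-\eta G+1.11\,\eta^2V .$$
Thus (3) holds with $\gamma=\eta$ and $\sum_te_t\le1.4\eta<1$.

Lemma 2.5 and (14) now give convergence, the rate, the entropy bound and the distance bound $\eta$. The other distance bound follows from
$$\sum_wd_wE_w^2\le\frac{(\sum_wd_wE_w)^2}{\min_wd_w}.\qquad∎$$

### D.2 Proof of Corollary 5.2

*Lower bounds.* Theorem 4.1(i) covers pairwise rules. With two peers, a traveler can end on a route only if one of three people already uses it. Each share therefore at most triples in a day. Hence $\alpha_2\le3^t2^{-n}$, and the distance is at least $1/40$ for $t\le(n-2)/\log_23$.

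*Upper bounds.* On $\mathcal N_n$, both $\Phi$ and the distance to $\bar p$ are continuous functions of $(\alpha_1,\alpha_2,\beta_2,\xi)$. These functions and their compact domain do not depend on $n$. The only state with $\Phi=\Phi^*$ and $\alpha_1\beta_2=\alpha_2\beta_1$ is the MEUE. Moreover, $|\alpha_1\beta_2-\alpha_2\beta_1|\le|\Delta|$.

By compactness, there is $\zeta>0$, depending only on $\varepsilon$, such that
$$\Phi-\Phi^*\le\zeta\ \text{ and }\ |\Delta|\le\zeta\quad\Longrightarrow\quad\operatorname{dist}(p,\bar p)\le\varepsilon .$$
Applying (6) to the two endpoints of $P^*$ gives $|\Delta_t|\le2(E_1+E_2)$ on every day. Also, $\log N=O(n)$.

For the rule (5), inequality (14) gives $|\Delta_t|\le28\eta^2$. Choose $\eta\le1/10$ with $28\eta^2\le\zeta$. By Theorem 5.1, $\Phi(p^t)-\Phi^*\le\zeta$ after $O(n)$ days.

For the replicator, inequality (8) gives $|\Delta_t|=O(\eta n)$. Choose $\eta$ to be a sufficiently small multiple of $\zeta/n$. By Theorem 3.1, $\Phi(p^t)-\Phi^*\le\zeta$ after $O(n^2)$ days. ∎
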